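# Dominant Sets and the Density Cluster Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Pavan and Pelillo proposed to organize data hierarchically by varying $\alpha$ in the problem of maximizing $f_\alpha(\mathbf x)=\mathbf x'(A-\alpha I)\mathbf x$ over the simplex. We determine which hierarchy these programs encode when the data are $n$ independent samples from a uniformly continuous density $p$ on $\mathbb R^d$. The similarity may be any nonincreasing function of distance that falls from one to zero, with a bandwidth $\sigma\to0$ such that $n\sigma^d/\log n\to\infty$. For every fixed $t\in(1/2,1)$, with probability tending to one, the nested sets $\{f_\alpha>t\}$ are homotopy interleaved with the sets $\{p>s\}$, with vanishing error. The level $s$ is proportional to $\alpha+1$. In particular, the connected components converge to Hartigan's cluster tree. This fails for every $t\in(0,1/2)$. For a smooth similarity with negative derivative, a Morse density and a regular level $s$, we obtain an exact result when $n\sigma^{d+4}\to\infty$: the two sets are homotopy equivalent, and the local maximizers of value above $t$ correspond one-to-one to the modes of height above $s$. The bandwidth condition is necessary for this correspondence. We also treat fixed bandwidths with $t\to1$, where for the Gaussian similarity the condition becomes $\alpha\gg n^{2/(d+4)}$.

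## 1. Introduction

Statistics and pattern recognition have developed different ways of saying what a cluster is. In the statistical tradition, the data come from a density $p$, and the clusters are the connected components of the sets $\{p>s\}$. As $s$ varies they form the *cluster tree* of Hartigan [9]. In pairwise clustering only a similarity matrix $A$ is given. An influential notion of cluster here is the *dominant set*, which is essentially the support of a local maximizer of $\mathbf x'A\mathbf x$ on the simplex [17, 18].

To obtain a hierarchy from dominant sets, Pavan and Pelillo [16] introduced the regularized objective $f_\alpha(\mathbf x)=\mathbf x'(A-\alpha I)\mathbf x$. They proved that small supports disappear as $\alpha$ grows and that a single solution survives for large $\alpha$. They based a divisive algorithm on these facts. The shape of the landscape at intermediate values was left undetermined, and with it the question behind their proposal: what hierarchical structure of the data does the parameter reveal?

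A connection with densities has been noticed before. Liu and Yan [13] treat dominant sets as graph analogues of modes. Marin et al. [15] argue that at small bandwidths the optimum of a related objective isolates a mode. For spectral clustering, links with density level sets are studied in [10, 11]. Estimators designed for the purpose are known to recover the cluster tree [5, 7] and the homology of level sets [2]. To our knowledge, no such theorem has been published for the programs of [16].

In this paper we show that, for Euclidean data and under the scaling assumptions of Section 2.2, *the regularization parameter is a density level*. Fix a cohesiveness threshold $t>1/2$. The sets $\{f_\alpha>t\}$ lie in a simplex of dimension $n-1$, yet they reproduce the topology of the sets $\{p>s\}$, with $s$ proportional to $\alpha+1$ (Theorem 1). The similarity function affects only the constant of proportionality, and it need not be continuous or positive definite. The resulting hierarchy converges to the cluster tree (Corollary 1), and the bound $1/2$ cannot be lowered (Proposition 4). Under smoothness assumptions we then find the necessary and sufficient condition for there to be exactly one dominant set of value above $t$ for each mode above $s$ (Theorem 2).

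The proofs pass through a variational problem known from aggregation-diffusion equations. We use an interpolation due to Delgadino, Yan and Yao [6], and a case of the symmetry theorem of Carrillo et al. [4], and we give short proofs of both. Mapping a domain into a set of low energy and back by a barycenter is an idea of Benci and Cerami [1]. It shows that the landscape has at least the topology of the level set. Our main task is to show that it has no more.

## 2. Dominant sets and density clusters

### 2.1. A nested family of sets

Let $A$ be a symmetric $n\times n$ similarity matrix with zero diagonal and let $\Delta$ be the standard simplex. The programs of [16] are

$$\text{maximize } f_\alpha(\mathbf x)=\mathbf x'(A-\alpha I)\mathbf x\quad\text{subject to }\mathbf x\in\Delta. \tag{1}$$

For $\alpha\ge0$, and apart from degenerate cases, the supports of their strict local solutions are the dominant sets of the matrix with off-diagonal entries $a_{ij}+\alpha$. We allow any $\alpha>-1$.

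The solutions at different values of $\alpha$ have no evident nesting. The sets $\{\mathbf x\in\Delta:f_\alpha(\mathbf x)>t\}$, however, shrink as $\alpha$ grows, and each of their components contains a local solution of (1). This suggests grouping two solutions when one can be deformed into the other without losing cohesiveness.

**Definition 1.** *A data point $i$ is a* member *of a component of $\{f_\alpha>t\}$ if $((A+I)\mathbf x)_i>t$ for some $\mathbf x$ in that component. The* clusters at scale $\alpha$ *are obtained from the member sets of the components by merging those that overlap.*

For fixed $t$ these clusters form a hierarchy, whatever the matrix $A$.

### 2.2. The sampling model

Let $X_1,\dots,X_n$ be independent with a uniformly continuous density $p$ on $\mathbb R^d$, where $d$ is fixed. Such a density is bounded and vanishes at infinity. Let $k:[0,\infty)\to[0,1]$ be nonincreasing with $k(0)=k(0+)=1$, and put $a_{ij}=k(|X_i-X_j|/\sigma)$ for $i\ne j$.

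We use a length $r=r_n$, which will be the scale of a cohesive group. We put $m=nr^d$ and assume throughout that

$$r\to0,\qquad m/\log n\to\infty .$$

There are two regimes.

* **(A)** $k(\infty)=0$, $\sigma=r$, and $t\in(1/2,1)$ is fixed.
* **(B)** $1-k(\rho)\sim c\rho^\gamma$ as $\rho\to0$ for some $c,\gamma>0$, $r/\sigma\to0$, and $t=k(r/\sigma)$. Here $\sigma$ may be fixed.

"With high probability" (w.h.p.) means with probability tending to one. Set

$$Y_i=X_i/r,\qquad W_n(v)=\frac{1-k(r|v|/\sigma)}{1-t}.$$

Then $W_n$ converges locally uniformly to a nondecreasing function $W$ of $|v|$. In (A) it equals $W_n$, and in (B) it is $|v|^\gamma$. In both cases $W(0+)=0$ and $W(\infty)>2$.

Fix $\theta>1$ and $R_0$ such that $W$, and $W_n$ for large $n$, exceed $2\theta$ on $\{|v|\ge R_0\}$. By Markov's inequality, for any probability measure $\mu$,

$$\iint W(v-v')\,d\mu\,d\mu\le\theta\ \Longrightarrow\ \text{some ball of radius }R_0\text{ has mass}>1/2. \tag{2}$$

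The same holds for $W_n$.

A *profile* is a bounded, compactly supported probability density on $\mathbb R^d$. For $\beta>0$ define

$$\mathcal W(u)=\iint W(v-v')u(v)u(v'),\qquad \mathcal E_\beta(u)=\mathcal W(u)+\beta\int u^2,\qquad e(\beta)=\inf_{u\text{ profile}}\mathcal E_\beta(u).$$

The function $e$ is concave and nondecreasing, with $e(0+)=0$. By (2), profiles with $\mathcal W(u)\le\theta$ satisfy $\int u^2\ge c_0$ for a constant $c_0>0$. Hence $e$ has slope at least $c_0$ as long as $e<\theta$, and there is a unique $b>0$ with $e(b)=1$.

The correspondence between density levels and parameter values is

$$\alpha(s)+1=b\,(1-t)\,m\,s. \tag{3}$$

With this choice $f_{\alpha(s)}=1-(1-t)E_s$ on $\Delta$, where

$$E_s(\mathbf x)=\sum_{i,j}x_ix_jW_n(Y_i-Y_j)+bsm\,\mathbf x'\mathbf x .$$

The two families to be compared are

$$P(s)=\{p>s\},\qquad Q(s)=\{\mathbf x\in\Delta:f_{\alpha(s)}(\mathbf x)>t\}=\{\mathbf x\in\Delta:E_s(\mathbf x)<1\}.$$

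Finally, put $\psi_{\mathbf x}(y)=E_s(\mathbf x)-\sum_jx_jW_n(y-Y_j)$. The Karush-Kuhn-Tucker (KKT) conditions for (1) then read

$$bsm\,x_i=\psi_{\mathbf x}(Y_i)_+\quad\text{for all }i. \tag{4}$$

## 3. A family of variational problems

If $\mathbf x$ follows a profile $u$ near a location $z$, then $E_s(\mathbf x)\approx\mathcal E_{bs/p(z)}(u)$. This can be less than one exactly when $p(z)>s$. We must show that the freedom in choosing $u$ adds no topology, although $\mathcal E_\beta$ is not convex.

Call a profile *symmetric* if it is a nonincreasing function of $|v|$. The following path and its convexity are due to [6]. We write $\omega_d$ for the volume of the unit ball, with $\omega_0=1$.

**Lemma 1.** *Any two symmetric profiles $u_0,u_1$ are joined by a path $u_\tau$ of symmetric profiles, supported in the larger of the two supports, along which $\int u_\tau^2$ is affine and $\mathcal W(u_\tau)$ is convex. The profile $u_\tau$ depends continuously in $L^1$ on $(u_0,u_1,\tau)$, and $\|u_\tau-u_0\|_1=O(\tau)$.*

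*Proof.* Let $\chi_a$ be the uniform density on the centered ball of volume $1/a$. For a symmetric profile $u$, the inverse of $y\mapsto\int\min(u,y)$ is convex on $[0,1)$. Its derivative $a_u$ is nondecreasing, integrable and bounded away from zero. The layer-cake formula gives $u=\int_0^1\chi_{a_u(\ell)}\,d\ell$. Define

$$u_\tau=\int_0^1\chi_{(1-\tau)a_{u_0}(\ell)+\tau a_{u_1}(\ell)}\,d\ell .$$

Since $\int\chi_a\chi_{a'}=\min(a,a')$ and both $a_{u_0}$ and $a_{u_1}$ are nondecreasing, $\int u_\tau^2$ is affine. The identity $\|\chi_a-\chi_{a'}\|_1=2|a-a'|/\max(a,a')$ gives the $O(\tau)$ bound. Convergence of profiles in $L^1$ implies pointwise convergence of the convex inverses, and hence almost everywhere convergence of their derivatives. Continuity follows by dominated convergence.

Almost everywhere, $W$ is a positive mixture of the functions $1-\mathbf 1\{|v|\le\rho_3\}$. It therefore suffices to prove that

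$$J(a_1,a_2)=\iint_{|v-v'|\le\rho_3}\chi_{a_1}(v)\chi_{a_2}(v')$$

is concave. Write $V_i=\omega_d\rho_i^d$, with $V_1=1/a_1$ and $V_2=1/a_2$. Then $J=F/(V_1V_2)$, where $F(V_1,V_2,V_3)$ is the measure of

$$\{(v,v'):|v|\le\rho_1,\ |v'|\le\rho_2,\ |v-v'|\le\rho_3\}.$$

The function $F$ is symmetric and homogeneous of degree two. Its partial derivative $F_1$ is the volume of the intersection of two balls of radii $\rho_2,\rho_3$ whose centers are $\rho_1$ apart. Thus $J$ is $C^1$. Where the $\rho_i$ violate a triangle inequality, $J$ equals $1$, $V_3a_1$ or $V_3a_2$.

Otherwise let $\gamma_i$ be the angle opposite $\rho_i$ in the triangle with these sides. Let $c_i$ be the fraction of the volume of a ball that lies in a cap of half-angle $\gamma_i$. Splitting the intersection into two caps gives $F_1=V_2c_3+V_3c_2$, and similarly for $F_2,F_3$. Euler's identity yields

$$F-V_1F_1-V_2F_2=-V_1V_2c_3 .$$

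Put $q=\omega_{d-1}\sin^{d-1}\gamma_3/(d\omega_d)$. Differentiating the volume of the intersection with respect to the distance, and with respect to a radius, gives

$$F_{11}=-q(\rho_2/\rho_1)^{d-1},\qquad F_{22}=-q(\rho_1/\rho_2)^{d-1},\qquad F_{12}=c_3+q\cos\gamma_3 .$$

The second derivatives of $J$ in $(a_1,a_2)$ are therefore

$$J_{11}=V_1^3F_{11}/V_2,\qquad J_{22}=V_2^3F_{22}/V_1,$$

$$J_{12}=F-V_1F_1-V_2F_2+V_1V_2F_{12}=V_1V_2\,q\cos\gamma_3 .$$

The diagonal entries are negative and the determinant is $(V_1V_2q\sin\gamma_3)^2\ge0$. So $J$ is $C^1$ and has a negative semidefinite Hessian off three algebraic curves. Hence it is concave. □

To reach symmetric profiles we use *polarization*. Let $\Sigma$ be a half-space and $v\mapsto\bar v$ the reflection in its boundary. Define $u^\Sigma(v)$ as $\max(u(v),u(\bar v))$ on $\Sigma$ and as $\min(u(v),u(\bar v))$ off $\Sigma$. This operation preserves $L^q$ norms, is nonexpansive in $L^1$, and does not increase $\mathcal W$ (see [3]).

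By a theorem of Van Schaftingen [20], there is one sequence of closed half-spaces $\Sigma_j\ni0$ such that, for every nonnegative $u\in L^1$, the iterates $u^{\Sigma_1\cdots\Sigma_j}$ converge in $L^1$ to the symmetric decreasing rearrangement $u^\#$. In particular, $e(\beta)$ is also the infimum over symmetric profiles.

Let $\mathcal P_R$ be the set of profiles supported in the ball $B(0,R)$ with $\|u\|_2\le R$, equipped with the $L^1$ metric.

**Proposition 1.** *Let $\mathcal K\subseteq\mathcal P_R$ be compact, let $u_*\in\mathcal P_R$ be symmetric, and let $\delta>0$. There is a homotopy $h_\tau:\mathcal K\to\mathcal P_R$ from the inclusion to the constant map $u_*$ such that*

$$\mathcal E_\beta(h_\tau u)\le\max\{\mathcal E_\beta(u),\mathcal E_\beta(u_*)\}+\delta\qquad\text{for all }\beta,\tau,u.$$

*Proof.* Polarization with respect to a half-space containing the origin preserves $\mathcal P_R$. It is the identity if the half-space contains $B(0,R)$. Slide the boundary of $\Sigma_j$ from such a position to its actual position, and at each moment polarize the original function. This is a homotopy from the identity to $u\mapsto u^{\Sigma_j}$ along which $\mathcal W$ and the $L^2$ norm never exceed their initial values.

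Concatenate the first $j$ of these homotopies. Since all the maps are nonexpansive, the convergence to $u^\#$ is uniform on $\mathcal K$. For large $j$, continue along the straight segment to $u^\#$. On it the $L^2$ norm is at most $\|u\|_2$, and $\mathcal W$ is at most $\mathcal W(u)+\delta$. Finally, follow the path of Lemma 1 from $u^\#$ to $u_*$. □

The next proposition is needed only in Section 6. Its first two parts are cases of results in [4, 6]. The radial step in the third adapts a device used for fractional Laplacians in [8].

**Proposition 2.** *Suppose that $W$ is smooth on $\mathbb R^d$, with positive radial derivative away from the origin. Let $u$ be a profile with $\beta u=\psi_+$, where $\psi=\lambda-W*u$. After a translation:*

1. *$u$ is symmetric and $\psi$ has negative radial derivative away from the origin;*
2. *$\lambda=\mathcal E_\beta(u)=e(\beta)$;*
3. *on the ball $B=\{u>0\}$, every nonzero $w\in L^2(B)$ orthogonal to $1,\partial_1u,\dots,\partial_du$ satisfies $\mathcal E_\beta(w)>0$.*

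*Proof.* On an open half-space, the kernel $G(v,v')=W(v-\bar v')-W(v-v')$ is symmetric and positive. If $w$ is odd under the reflection, then $-W*w=Gw$ on the half-space.

*Part 1.* We move planes. Fix a unit vector $\xi$. Let $\tau_0$ be the least number such that $u(\bar v)\ge u(v)$ on $\{v\cdot\xi>\tau\}$ for every $\tau\ge\tau_0$, the reflection being in $\{v\cdot\xi=\tau\}$.

Suppose that $u$ is not invariant under the reflection at $\tau_0$. Positivity of $G$ gives $\psi(\bar v)>\psi(v)$ on the open half-space. Differentiating $W*u$ and pairing reflected points gives $\partial_\xi\psi<0$ on its boundary. Since the support of $u$ is compact, $\psi(\bar v)\ge\psi(v)$ persists on its intersection with $\{v\cdot\xi>\tau\}$ for all $\tau$ slightly below $\tau_0$. This contradicts the choice of $\tau_0$.

So in every direction $u$ is invariant under a reflection, necessarily through its center of mass, and is nonincreasing away from the mirror. Hence $u$ is symmetric about that center. Moreover $\partial_\xi\psi=G\,\partial_\xi u<0$ on $\{v\cdot\xi>0\}$.

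*Part 2.* We have $\beta u+W*u\ge\lambda$, with equality where $u>0$. Hence $\lambda=\mathcal E_\beta(u)$. Along any path of Lemma 1 starting at $u$,

$$\mathcal E_\beta(u_\tau)\ge\mathcal E_\beta(u)+\mathcal W(u_\tau-u)\ge\mathcal E_\beta(u)-O(\tau^2).$$

Convexity gives $\mathcal E_\beta(u_1)\ge\mathcal E_\beta(u)$.

*Part 3.* The operator $w\mapsto-W*w$ is compact and self-adjoint on $L^2(B)$, and each $\partial_\xi u$ is an eigenfunction with eigenvalue $\beta$. If the claim fails, some nonzero $w$ orthogonal to $1$ and to all $\partial_\xi u$ satisfies

$$\beta'w=-W*w+\text{const}\quad\text{on }B,\qquad\beta'\ge\beta .$$

On the half-ball $B_\xi=B\cap\{v\cdot\xi>0\}$, the function $-\partial_\xi u$ is a positive eigenfunction of $G$ with eigenvalue $\beta$. Integrating against it shows that

$$g\ge0\ \text{ and }\ \beta'g\le Gg\quad\Longrightarrow\quad\beta'g=Gg. \tag{5}$$

Apply (5) to the absolute value of the odd part of $w$. Equality forces this odd part to have constant sign on $B_\xi$. Being orthogonal to $\partial_\xi u$, it vanishes. As $\xi$ is arbitrary, $w$ is radial.

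By its equation, $w$ is smooth up to $\partial B$. We may assume that its boundary value $w_0$ is nonnegative. Differentiating the equation gives, on $B_\xi$,

$$\beta'\partial_\xi w=G\,\partial_\xi w-w_0\,G\varsigma,$$

where $\varsigma$ is the positive measure $(v\cdot\xi/|v|)\,dS$ on the curved boundary of $B_\xi$. So (5) applies to $g=(\partial_\xi w)_+$. This function is nonzero, because $w$ is negative somewhere and $w_0\ge0$. Hence $g=Gg/\beta'>0$. It follows that $\partial_\xi w=g>0$ and $w_0=0$. Then $w<0$ throughout $B$, contradicting $\int w=0$. □

## 4. The regularization parameter as a density level

We now return to the simplex. The role of the condition $t>1/2$ is that a cohesive vector has a majority of its mass in one place.

**Lemma 2.** *Fix $s_0>0$ and let $\Omega=\{\mathbf x\in\Delta:E_{s_0}(\mathbf x)\le\theta\}$. There is a continuous map $c:\Omega\to\mathbb R^d$ with the following properties.*

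1. *Every ball of radius $R_0$ that carries more than half of the measure $\sum_ix_i\delta_{Y_i}$ has its center within $4R_0$ of $c(\mathbf x)$.*
2. *If $s\ge s_0$ and $E_s(\mathbf x)\le\theta$, then $\psi_{\mathbf x}(y)<0$ for $|y-c(\mathbf x)|\ge7R_0$.*
3. *A homotopy carries each $\mathbf x\in\Omega$ to a vector $\tilde{\mathbf x}$ supported on the $Y_i$ in $B(c(\mathbf x),8R_0)$. Along it $E_s\le E_s(\mathbf x)$, for every $s\ge s_0$ with $E_s(\mathbf x)\le\theta$.*

*Proof.* Give $y\in\mathbb R^d$ the weight $(M(y)-1/2)_+$, where $M(y)$ is the mass of $B(y,2R_0)$. Let $c(\mathbf x)$ be the weighted average of $y$. By (2) the weight is positive on a ball, so $c$ is well defined and continuous. Two points of positive weight are within $4R_0$ of each other, which proves Part 1. In particular $B(c(\mathbf x),6R_0)$ has mass above $1/2$. Since $W_n>2\theta$ beyond distance $R_0$, Part 2 follows.

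For Part 3, let $\zeta$ increase continuously from $0$ on $[0,7R_0]$ to $1$ on $[8R_0,\infty)$. Put

$$y_i(\tau)=x_i\bigl(1-\tau\,\zeta(|Y_i-c(\mathbf x)|)\bigr).$$

The quadratic form $E_s(\mathbf y)-E_s(\mathbf x)(\sum_iy_i)^2$ vanishes at $\mathbf y=\mathbf x$. The majority ball is untouched by the path. So, as in Part 2, the partial derivative of this form in every coordinate being decreased is positive. The form therefore stays nonpositive, and normalizing $\mathbf y(\tau)$ gives the homotopy. □

We call $\pi(\mathbf x)=r\,c(\mathbf x)$ the *location* of $\mathbf x$.

This section uses only one property of the sample. Tile $\mathbb R^d$ by cubes of a fixed diameter $h$. On each cube let $\hat p$ be the number of $Y_i$ in it, divided by $m$ times its volume. Then

$$\sup_y|\hat p(y)-p(ry)|\to0\quad\text{in probability}. \tag{6}$$

Indeed, at most $n$ cubes have probability $1/n$ or more. The others can be collected into at most $n+1$ groups, each of probability at most $2/n$. Bernstein's inequality, a union bound and uniform continuity give (6).

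**Proposition 3.** *Fix $0<s_0<s_1$, $\delta>0$ and a symmetric profile $u_*$. There is $p_0\in(0,s_0]$ for which the following holds w.h.p. We have $\pi(\Omega)\subseteq\{p\ge p_0\}$. There is a continuous map $\iota:\{p\ge p_0\}\to\Delta$, with $\iota(z)$ supported on data within $O(r)$ of $z$, and there is a homotopy $H_\tau:\Omega\to\Delta$ from the inclusion to $\iota\pi$. For $s\in[s_0,s_1]$ and $E_s(\mathbf x)\le\theta$, writing $\beta(z)=bs/p(z)$, we have*

$$e(\beta(\pi\mathbf x))\le E_s(\mathbf x)+\delta, \tag{7}$$

$$E_s(\iota z)\le\mathcal E_{\beta(z)}(u_*)+\delta, \tag{8}$$

$$E_s(H_\tau\mathbf x)\le\max\{E_s(\mathbf x),\mathcal E_{\beta(\pi\mathbf x)}(u_*)\}+\delta. \tag{9}$$

*Proof.* Take $h\le1$. For $\mathbf x\in\Omega$, let $\bar u$ be the density that is constant on cubes and gives each cube the same mass as $\tilde{\mathbf x}$. By the Cauchy-Schwarz inequality,

$$\int\bar u^2/\hat p\ \le\ m\,\tilde{\mathbf x}'\tilde{\mathbf x}\ \le\ \theta/(bs_0). \tag{10}$$

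The support of $\bar u$ lies in $B(c(\mathbf x),8R_0+1)$, where $\hat p=p(\pi\mathbf x)+o(1)$. Thus (10) bounds $\|\bar u\|_2$ from above and $p(\pi\mathbf x)$ from below, by constants independent of $h$. This defines $p_0$.

Choose $R$, independent of $h$, so that $u_*$ and all the profiles $u_{\mathbf x}=\bar u(\cdot+c(\mathbf x))$ belong to $\mathcal P_R$. The map $\mathbf x\mapsto u_{\mathbf x}$ is continuous, so its image is compact.

Conversely, let $u\in\mathcal P_R$ and $p(z)\ge p_0$. Define $[u]_z\in\Delta$ by sharing the mass that $u(\cdot-z/r)$ gives each cube equally among the sample points of that cube. By (6) the cubes involved are nonempty. The vector $[u]_z$ is continuous in $(u,z)$, and uniformly

$$m\,[u]_z'[u]_z\le\frac{1}{p(z)}\int u^2+o(1). \tag{11}$$

Put $O_h(v)=W(|v|+2h)-W((|v|-2h)_+)$. For all the measures just considered, replacing the measure by its cube averages changes $\mathcal W$ by at most

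$$R^2\int_{|v|\le2R+2}O_h(v)\,dv,$$

by Young's convolution inequality. Since $W$ is monotone, this tends to zero with $h$. Replacing $W_n$ by $W$ costs $o(1)$. For small $h$ and large $n$, (10), (11) and Lemma 2 therefore give

$$\mathcal E_{\beta(\pi\mathbf x)}(u_{\mathbf x})\le E_s(\mathbf x)+\delta/3,\qquad E_s([u]_z)\le\mathcal E_{\beta(z)}(u)+\delta/3 .$$

These prove (7), and also (8) with $\iota(z)=[u_*]_z$.

The homotopy has three stages. First move $\mathbf x$ to $\tilde{\mathbf x}$. Next follow the segment to $[u_{\mathbf x}]_{\pi\mathbf x}$; this preserves the mass of every cube and does not increase the Euclidean norm. Finally follow $[h_\tau u_{\mathbf x}]_{\pi\mathbf x}$, where $h_\tau$ is given by Proposition 1 with error $\delta/3$. The estimates above give (9). □

We can now state our main result.

**Theorem 1.** *Assume (A) or (B), and fix $\epsilon>0$. W.h.p. there are continuous maps $\pi:Q(2\epsilon)\to\mathbb R^d$ and $\iota:P(2\epsilon)\to\Delta$ such that:*

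1. *for all $s\ge2\epsilon$, $\pi(Q(s))\subseteq P(s-\epsilon)$ and $\iota(P(s))\subseteq Q(s-\epsilon)$;*
2. *for all $s\ge3\epsilon$, the maps $\iota\pi:Q(s)\to Q(s-2\epsilon)$ and $\pi\iota:P(s)\to P(s-2\epsilon)$ are homotopic to the inclusions.*

*Proof.* Apply Proposition 3 with $s_0=\epsilon$, $s_1=\max p+3\epsilon$, a small $\delta$, and a symmetric profile with $\mathcal E_b(u_*)<1+\delta$. Below, $\delta'$ and $\delta''$ tend to zero with $\delta$.

Let $2\epsilon\le s\le s_1$ and $\mathbf x\in Q(s)$. By (7) and the strict increase of $e$ near $b$, we have $s/p(\pi\mathbf x)\le1+\delta'$. For small $\delta$ this gives $\pi\mathbf x\in P(s-\epsilon)$. By (9) it also gives $E_s(H_\tau\mathbf x)\le1+\delta''$. Likewise, (8) gives $E_s(\iota z)\le1+\delta''$ for $z\in P(s)$.

By (2) and (6), every $\mathbf y\in\Omega$ puts more than half its mass on $O(m)$ points. Hence $m\,\mathbf y'\mathbf y\ge c_1$ for a constant $c_1>0$ independent of $\delta$, and

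$$E_{s-\epsilon}(\mathbf y)\le E_s(\mathbf y)-b\epsilon c_1 .$$

For small $\delta$, both $H_\tau\mathbf x$ and $\iota z$ therefore lie in $Q(s-\epsilon)$.

Finally $|\pi\iota z-z|=O(r)$. By uniform continuity, the straight-line homotopy from $z$ to $\pi\iota z$ stays in $P(s-\epsilon)$. The first inclusion shows that $Q(s_1)$ is empty, so there is nothing to prove for $s>s_1$. □

In the language of topological data analysis, the two families are $\epsilon$-interleaved above level $3\epsilon$. This applies to their components and to their homology in every degree.

## 5. The hierarchy of the data

The *merge height* $M_p(y,y')$ is the supremum of the levels $s>0$ at which $y$ and $y'$ lie in one component of $P(s)$. Let $M_n(i,j)$ be the supremum of the levels $s>0$ at which $i$ and $j$ lie in one cluster at scale $\alpha(s)$. Empty suprema are zero. Uniform convergence of merge heights is the notion of consistency introduced in [7].

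**Corollary 1.** *Under (A) or (B), $\max_{i,j}|M_n(i,j)-M_p(X_i,X_j)|\to0$ in probability.*

*Proof.* The condition in Definition 1 is $\sum_jx_jW_n(Y_i-Y_j)<1$. It implies that $B(Y_i,R_0)$ has mass above $1/2$, so $|X_i-\pi\mathbf x|\le4R_0r$. By Theorem 1, for $s\ge3\epsilon$ the members of a component of $Q(s)$ lie in one component of $P(s-2\epsilon)$. Merging overlapping member sets preserves this property.

Conversely, suppose that $X_i$ and $X_j$ lie in one component of $P(s)$. Then $\iota X_i$ and $\iota X_j$ lie in one component of $Q(s-\epsilon)$. It remains to see that $\iota X_i$ makes $i$ a member. Since $u_*$ is symmetric, $W*u_*$ is smallest at the origin. Thus

$$(W*u_*)(0)\le\mathcal W(u_*)\le1+\delta-bc_0<1$$

for small $\delta$. Discretization changes the left side by at most $\|u_*\|_\infty\int_{B(0,R)}O_h+o(1)$, which is small for small $h$. Hence w.h.p. the two merge heights differ by at most $3\epsilon$. □

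Note the direction of this hierarchy. In [16], raising $\alpha$ forces the support of each solution to be larger. At a fixed cohesiveness, such a support can be found only where the data are denser. Raising $\alpha$ therefore cuts the bridges between dense regions and *splits* the clusters.

Below $t=1/2$, mass can be transferred between distant groups without any bridge.

**Proposition 4.** *Let $k$ and $\sigma$ be as in (A), but let $0<t<1/2$. Let $z\ne z'$ be points of positive density. There are constants $c,s_*>0$ such that, at scale $\alpha=cm$, w.h.p. one cluster contains data within $r$ of both $z$ and $z'$, while no point with $p(X_i)\le s_*$ belongs to a cluster.*

*Proof.* Choose $\rho\in(0,1]$ with $k(2\rho)>2t$. Let $\mathbf x$ and $\mathbf y$ be uniform on the data in $B(z,\rho r)$ and $B(z',\rho r)$. Both balls contain a number of points of order $m$, so for small $c$ both vectors have $f_\alpha>2t$. Their supports are disjoint, whence

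$$f_\alpha((1-\tau)\mathbf x+\tau\mathbf y)>2t\bigl((1-\tau)^2+\tau^2\bigr)\ge t .$$

The points of both balls are members of the component containing this segment.

Now choose $R$ with $k(R)\le t/2$. If a vector $\mathbf w$ makes $i$ a member, it puts mass above $t/2$ on $B(Y_i,R)$. By (6) this ball contains at most $Cm(p(X_i)+o(1))$ points. Since $f_\alpha(\mathbf w)>0$ implies $\alpha\,\mathbf w'\mathbf w\le1$, the value $p(X_i)$ is bounded below by a positive constant. □

Take $z$ and $z'$ in different components of $\{p>0\}$. The hierarchy then joins them at a scale where it has already discarded a fixed fraction of the data. No monotone relabeling of the scales can make it consistent.

## 6. Dominant sets and modes

Theorem 1 allows many local solutions separated by shallow barriers. We now determine when there is exactly one for each mode. The condition is familiar from counting the modes of kernel density estimates [12, 14].

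**Theorem 2.** *Assume (A), or (B) with $\gamma=2$. Suppose that $v\mapsto k(|v|)$ is smooth on $\mathbb R^d$ and $k'<0$ on $(0,\infty)$. Let $p$ be $C^2$, let $s\in(0,\max p)$ be a regular value, and suppose that the critical points in $P(s)$ are nondegenerate.*

1. *If $nr^{d+4}\to\infty$, then w.h.p. $Q(s)$ is homotopy equivalent to $P(s)$. Moreover, the local maximizers of $f_{\alpha(s)}$ in $Q(s)$ are strict and correspond one-to-one to the modes of $p$ in $P(s)$. Each is supported within $O(r)$ of its mode.*
2. *If $nr^{d+4}$ is bounded, then for every $N$ the probability that $Q(s)$ contains $N$ local maximizers with disjoint supports has a positive lower limit.*

Under these hypotheses $W_n\to W$ locally uniformly with all derivatives, and Proposition 2 applies. Write

$$\beta_0=bs,\qquad \nu=\frac1m\sum_i\delta_{Y_i},\qquad p_r(y)=p(ry).$$

### 6.1. The KKT points

We need a finer estimate than (6). Let $\mathcal F_L(c)$ consist of the functions

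$$g\psi_+\mathbf 1_B,\qquad g\mathbf 1_{B\cap\{\psi>0\}},\qquad g\mathbf 1_{B\cap\{\psi\ge0\}}.$$

Here $B\subseteq B(c,L)$ is a ball, and $g,\psi$ have $C^{d+1}$ norm at most $L$. For the last two types we also require $|\psi|+|\nabla\psi|\ge1/L$ on $B$. Put

$$\eta_L(c)=\sup_{F\in\mathcal F_L(c)}\Big|\int F\,d\nu-\mathbb E\int F\,d\nu\Big|.$$

**Lemma 3.** *If the sampling density lies between two positive constants on $B(rc,rL)$, then*

$$\Pr\{\eta_L(c)>\tau/\sqrt m\}\le C\exp(-\tau^2/C)\qquad(0\le\tau\le\sqrt m),$$

*where $C$ depends only on these constants, $L$ and $d$.*

*Proof.* On a ball, a bounded set of $C^{d+1}$ functions has sup-norm entropy $O(\epsilon^{-d/(d+1)})$ [19, Theorem 2.7.1]. The gradient condition implies that $B\cap\{|\psi|\le\epsilon\}$ has volume $O(\epsilon)$. So $\mathcal F_L(c)$ has $L^2$ bracketing entropy $O(\epsilon^{-2d/(d+1)})$, whose square root is integrable at zero.

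Condition on the number $N'$ of points in $B(c,L)$. The bracketing maximal inequality [19, Theorem 2.14.2] bounds the expected supremum of the centered sums by $C\sqrt{N'}$. The bounded differences inequality gives Gaussian tails on that scale. Bernstein's inequality for $N'$, whose mean is of order $m$, removes the conditioning. □

Let $Z$ be the finite set of critical points in $P(s)$.

**Lemma 4.** *If $mr^4\to\infty$, then w.h.p. every KKT point with $E_s(\mathbf x)\le1$ satisfies, for some $z\in Z$ and with uniform error terms,*

$$|\pi\mathbf x-z|=O(r),\qquad E_s(\mathbf x)=e(\beta_0/p(z))+o(1).$$

*It is a strict local minimizer of $E_s$ if $z$ is a mode, and is not a local minimizer otherwise.*

*Proof.* Fix $\epsilon\in(0,s)$ so that $[s-\epsilon,s]$ contains no critical value. By (7), the locations in question lie in the compact set $\{p\ge s-\epsilon\}$. On this set $|\nabla p|$ is at least a constant times the distance to $Z$.

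Put $D(c)=1+\operatorname{dist}(c,Z/r)$. We have $\eta_L(c)\le\eta_{L+\sqrt d}(c')$ for the nearest lattice point $c'$. Also, $\sum_{c'\in\mathbb Z^d}\exp(-\kappa\, mr^4D(c')^2)\to0$ for each $\kappa>0$. Lemma 3 therefore gives

$$\sup_{p(rc)\ge s-\epsilon}\ \frac{\eta_L(c)}{r^2D(c)}\to0\quad\text{in probability}. \tag{12}$$

By a diagonal argument, there are events of probability tending to one on which (6) holds for all $h=1/j$ and (12) holds for all $L$, as deterministic limits. Take any sequence of samples in these events, and any sequence of KKT points with $E_s\le1$. It suffices to prove the claims along a subsequence.

*The limiting profile.* Write $\psi=\psi_{\mathbf x}$. By (4) and Lemma 2, $\psi_+$ is supported in $B(c(\mathbf x),7R_0)$ and

$$\psi=E_s(\mathbf x)-\beta_0^{-1}W_n*(\psi_+\nu). \tag{13}$$

Use $c(\mathbf x)$ as the origin. Along a subsequence, $\pi\mathbf x\to z$, $E_s(\mathbf x)\to\lambda$, and $\psi\to\psi_\infty$ locally with all derivatives. By (6), $\nu$ converges vaguely to $p(z)\,dv$. Hence $u=(\psi_\infty)_+/\beta$, with $\beta=\beta_0/p(z)$, satisfies the hypothesis of Proposition 2.

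Thus $\lambda=e(\beta)$, and $|\psi|+|\nabla\psi|$ is bounded below on any fixed ball. All integrands below therefore belong to $\mathcal F_L(c(\mathbf x))$ for one fixed $L$. Write $\eta=\eta_L(c(\mathbf x))$ and $D=D(c(\mathbf x))$.

*The location.* Since $\nabla W_n$ is odd, $\sum_ix_i\nabla\psi(Y_i)=0$. By (4) this says that $\int\nabla(\psi_+^2)\,d\nu=0$. Replacing $\nu$ by $p_r$ and integrating by parts gives $\int\psi_+^2\nabla p_r=O(\eta)$. Hence

$$r|\nabla p(\pi\mathbf x)|=O(r^2+\eta).$$

By (12), $D=O(1)+o(D)$. So $D=O(1)$, $z\in Z$ and $\eta=o(r^2)$. On the support of $\psi_+$ we now have

$$\nabla p_r=O(r^2),\qquad \nabla^2p_r=r^2(\nabla^2p(z)+o(1)).$$

*The second variation.* Let $S$ be either $\{\psi>0\}$ or $\{\psi\ge0\}$. On $L^2(S,\nu)$ put

$$T\phi=\beta_0\phi+W_n*(\phi\mathbf 1_S\nu),\qquad \mathcal Q(\phi)=\langle\phi,T\phi\rangle .$$

Then $\mathcal Q(\phi)$ is the value of the form $E_s$ on the vector with entries $\phi(Y_i)\mathbf 1_S(Y_i)/m$.

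For a unit vector $\xi$, take $\phi_\xi=\partial_\xi\psi$. Differentiate (13), replace $\nu$ by $p_r$, and integrate by parts. Uniformly on $S$,

$$T\phi_\xi=-W_n*\partial_\xi(\psi_+p_r)+W_n*(p_r\,\partial_\xi\psi_+)+o(r^2)=-W_n*(\psi_+\,\partial_\xi p_r)+o(r^2).$$

In particular $T\phi_\xi=O(r^2)$, so $W_n*(\phi_\xi\mathbf 1_S\nu)=-\beta_0\phi_\xi+O(r^2)$. Consequently

$$\mathcal Q(\phi_\xi)=\beta_0\int\psi_+\,\partial_\xi\psi\,\partial_\xi p_r+o(r^2)=-\frac{\beta_0r^2}{2}\,\partial_\xi^2p(z)\int\psi_+^2+o(r^2). \tag{14}$$

Similarly $\int_S\phi_\xi\,d\nu=O(r^2)$. We may thus subtract the mean of $\phi_\xi$ while keeping both (14) and $T\phi_\xi=O(r^2)$. If $z$ is not a mode, (14) with $S=\{\psi>0\}$ gives a direction of negative curvature within the face of $\mathbf x$. So $\mathbf x$ is not a local minimizer.

Suppose that $z$ is a mode, and take $S=\{\psi\ge0\}$. We claim that $\mathcal Q(\phi)\ge c_2\|\phi\|^2$, with $c_2>0$, for all $\phi$ orthogonal to $1$ and to every $\phi_\xi$. Otherwise there is a subsequence of such functions with norm one and $\limsup\mathcal Q(\phi)\le0$. The measures $\phi\mathbf 1_S\nu$ have a weak limit point $w\,dv$, supported in $\{\psi_\infty\ge0\}$, with $\int w^2\le p(z)$. The function $w$ is orthogonal to $1$ and to each $\partial_\xi u$, and $\beta_0+\mathcal W(w)\le0$. So $w\ne0$ and $\mathcal E_\beta(w)\le0$, contradicting Proposition 2.

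Any function of mean zero has the form $a\phi_\xi+\phi$ with $\phi$ as in the claim. For positive constants $c_3$ and $C$,

$$\mathcal Q(a\phi_\xi+\phi)\ge c_3r^2a^2-Cr^2|a|\,\|\phi\|+c_2\|\phi\|^2 .$$

This is positive definite for small $r$. The KKT inequalities are strict outside $S$, so $\mathbf x$ is a strict local minimizer. □

### 6.2. Proof of Theorem 2

*Part 1.* Let $\Gamma$ be a projected gradient step for $E_s$ on $\Delta$, with a sufficiently small step size. It is continuous, and its fixed points are the KKT points. At any other point $\mathbf x$, the energy on the segment $(\mathbf x,\Gamma\mathbf x]$ is strictly below $E_s(\mathbf x)$.

By Lemma 4 there is $\delta>0$ such that w.h.p. no KKT point has energy in $[1-\delta,1]$. Finitely many steps of $\Gamma$ then deform $Q(s)$ into $Q^-=\{E_s<1-\delta\}$, keeping $Q^-$ inside itself. So the inclusion $Q^-\subseteq Q(s)$ is a homotopy equivalence.

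For small $\epsilon$ we have $Q^-\subseteq Q(s+2\epsilon)$, and $[s-\epsilon,s+\epsilon]$ contains no critical value of $p$. Consider

$$Q^-\xrightarrow{\ \pi\ }P(s+\epsilon)\xrightarrow{\ \iota\ }Q(s)\xrightarrow{\ \pi\ }P(s-\epsilon).$$

By Theorem 1, both compositions of consecutive maps are homotopic to inclusions, and these inclusions are homotopy equivalences. Hence $\iota$ is one too, and $Q(s)\simeq P(s+\epsilon)\simeq P(s)$.

It remains to find exactly one KKT point of energy below one near each mode $z\in Z$. Put $\lambda=e(\beta_0/p(z))<1$. Choose a small closed ball $U$ around $z$, containing no other critical point, and then a new $\delta>0$ such that

$$\lambda+4\delta<1,\qquad e(\beta_0/p)>\lambda+4\delta\ \text{ on }\partial U .$$

Apply Proposition 3 with a profile satisfying $\mathcal E_{\beta_0/p(z)}(u_*)<\lambda+\delta$. Let $\mathcal C$ be the component of $\{E_s<\lambda+3\delta\}$ containing $\iota z$.

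By (7), $\pi(\mathcal C)$ avoids $\partial U$, so it lies in $U$. By Lemma 4, all KKT points in $\mathcal C$ are strict local minimizers. There are finitely many, since each support admits at most one. Their basins under $\Gamma$ are open and disjoint, and they cover the connected set $\mathcal C$. So there is exactly one.

Conversely, a KKT point of $Q(s)$ located in $U$ has energy $\lambda+o(1)$ and location $z+O(r)$. By (9) and (8), the path $H_\tau\mathbf x$, followed by the image under $\iota$ of the segment from $\pi\mathbf x$ to $z$, stays below $\lambda+3\delta$. Thus the point belongs to $\mathcal C$. The statement about supports follows from (4) and Lemma 2.

*Part 2.* We perturb the density slightly so as to create $N$ solutions. Let $z$ be a global maximizer of $p$, and choose a profile $u_0$ with $\mathcal E_{\beta_0/p(z)}(u_0)<1$. Take $R\ge14R_0+2$ so large that $u_0$ is supported in $B(0,R-1)$. Choose $N$ disjoint balls $B_j=B(c_j,R)$ at bounded distance from $z/r$.

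Let $w$ be uniformly bounded and supported at bounded distance from $z/r$, with $w(y)=-|y-c_j|^2$ on $B_j$ and $\int wp_r=0$. Replace $p_r$ by $p_r(1+\kappa w)$, where $\kappa=\Lambda/\sqrt m$ and $\Lambda$ is a large constant. The likelihood ratio of the whole sample has second moment at most $\exp(C\Lambda^2)$. So (6) remains valid under the perturbed law. Also, an event of perturbed probability at least $1/2$ has original probability at least $\exp(-C\Lambda^2)/4$. We work under the perturbed law.

On these balls $p_r=p(z)+O(r^2)$, and $r^2=O(m^{-1/2})$. Fix $L$ large enough for the integrands below. By Lemma 3, with probability at least $3/4$, every $F\in\mathcal F_L(z/r)$ supported in one of the $B_j$ satisfies

$$\int F\,d\nu=\int F\varrho_j+O(m^{-1/2}),\qquad\varrho_j(y)=p(z)(1-\kappa|y-c_j|^2). \tag{15}$$

For large $n$ the implied constants, here and below, do not depend on $\Lambda$.

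Fix $j$, take $c_j$ as the origin, and drop the index. Let $\mathbf x$ minimize $E_s$ among vectors supported in $B$. Discretizing $u_0$ as in Proposition 3 shows that $E_s(\mathbf x)<1$. Equation (4) holds for the points of $B$, and $\psi=\psi_{\mathbf x}$ is negative outside $B(c(\mathbf x),7R_0)$.

Let $u$ be the profile proportional to $\psi_+\varrho\mathbf 1_B$, and let $\bar c$ be the center of mass of $u^2$. Then $|\bar c-c(\mathbf x)|\le7R_0$, so $u^\circ=u(\cdot+\bar c)$ is supported in $B(0,14R_0)\subseteq B$. The entries of $\mathbf x$ are proportional to $(u/\varrho)(Y_i)$. Define $\mathbf x^\circ\in\Delta$ from $u^\circ$ in the same way. Applying (15) to one variable at a time gives

$$E_s(\mathbf x)=\iint W_n(v-v')u(v)u(v')+\beta_0\int u^2/\varrho+O(m^{-1/2}),$$

and likewise for $\mathbf x^\circ$ and $u^\circ$. The double integral is translation invariant. Therefore

$$0\ge E_s(\mathbf x)-E_s(\mathbf x^\circ)=\frac{\beta_0\kappa}{p(z)}\,|\bar c|^2\int u^2+O(m^{-1/2}+\kappa^2).$$

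Since $\int u^2\ge1/|B|$, we get $|\bar c|\le1$ for large $\Lambda$ and $n$. Hence $|c(\mathbf x)|\le7R_0+1$, and $\psi<0$ outside $B$.

Thus $\mathbf x$ minimizes $E_s$ on a face of $\Delta$ and satisfies strict KKT inequalities off that face. It is therefore a local minimizer on $\Delta$. This holds for all $N$ balls simultaneously with perturbed probability at least $1/2$. □

## 7. An example: Gaussian similarities

Let $a_{ij}=\exp(-|X_i-X_j|^2/\sigma^2)$ with $\sigma$ fixed. This is regime (B) with $W(v)=|v|^2$. The profile

$$u(v)=\beta^{-1}(\rho^2-|v|^2)_+,\qquad\beta=\frac{2\omega_d}{d+2}\,\rho^{d+2},$$

satisfies the equation of Proposition 2 with $\lambda=(2d+4)\rho^2/(d+4)$. Setting $\lambda=1$ and using (3), we find

$$b=\frac{2\omega_d}{d+2}\Big(\frac{d+4}{2d+4}\Big)^{1+d/2},\qquad s\sim\frac{\alpha+1}{b\,n\,\sigma^d\,(1-t)^{1+d/2}} .$$

This formula converts a parameter value and a cohesiveness into a density. Since $\alpha+1$ has order $nr^{d+2}$, the condition of Theorem 2 becomes $\alpha/n^{2/(d+4)}\to\infty$. The choice $\alpha=\sqrt n$ satisfies it in every fixed dimension. In regime (A), $\alpha$ has order $n\sigma^d$, and the condition becomes $\alpha/n^{4/(d+4)}\to\infty$.

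## 8. Conclusions

For samples from a uniformly continuous density on $\mathbb R^d$, and in the two regimes considered, the programs of Pavan and Pelillo encode the cluster tree of the density together with the higher topology of its level sets. The tree is obtained by fixing a cohesiveness above one half and varying the regularization parameter. This holds even for the unweighted neighborhood graph, where $k$ is the indicator of $[0,1]$. Under the smoothness hypotheses of Theorem 2, the cohesive dominant sets match the modes one-to-one, with probability tending to one, precisely when $nr^{d+4}\to\infty$.

These results concern the programs and the hierarchy of Definition 1. They do not assert that the recursive procedure of [16], which removes each solution after finding it, returns that hierarchy. They also leave open rates of convergence, the boundary value $t=1/2$, and dimensions that grow with $n$.
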